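\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mg}{\operatorname{mg}}
\newcommand{\start}{\operatorname{start}}
\newcommand{\eLlen}{\varepsilon\mathcal{L}_{\mathrm{len}}}

\title{Learning Erasing Equal-Length Relational Pattern Languages
from Positive Data with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an erasing equal-length relational pattern language, the occurrences of a
variable are replaced by possibly empty strings of one common length. These
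languages are known to be learnable in the limit from positive data over three
or more letters, but not over two. An iterative learner, which keeps nothing but
its last hypothesis, was known only for patterns with at most one block of
variables. We determine how much a learner has to remember, for every alphabet
size $q\ge2$ and every bound $k\ge1$ on the number of blocks. Iterative learning
is possible if and only if $k<q$ or $q\ge4$. Over four or more letters, the
entire class is iteratively learnable, even with only one admissible hypothesis
per language. In the cases that are learnable but not iteratively learnable,
namely $q=k=2$ and $q=3\le k$, the optimal amount of additional memory is
$\Theta(n^{k-1})$ bits, where $n$ is the length of the longest example seen. In
particular, no polynomial memory bound suffices for the entire class over three
letters. For three letters, we also characterize the sets of terminal words that
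admit iterative learning.
\end{abstract}

\section{Introduction}

A pattern is a string of terminal symbols and variables, and it generates the
words that result from substituting strings for its variables. Angluin
\cite{Angluin80} studied non-empty substitutions, and Shinohara
\cite{Shinohara82} added the erasing variant, which also permits the empty
string. Pattern languages are a standard test case for learning in the limit from
positive data \cite{Gold67}. In that model the learner may consult all examples it
has ever received. For Angluin's pattern languages this is unnecessary: Lange and
Wiehagen \cite{LangeW91} gave a polynomial-time learner that is \emph{iterative}
\cite{Wiehagen76}, meaning that it sees only its last hypothesis and the newest
example.

In relational patterns \cite{GeilkeZ11,HolteMZ22,JansenNPWW25}, the strings
substituted for the occurrences of a variable need not be identical. We consider
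the class $\eLlen$ of erasing languages in which they are only required to have
equal length, and its subclasses $\eLlen^k$, whose patterns have at most $k$
\emph{variable blocks} (maximal substrings of variables). Building on Holte et
al.~\cite{HolteMZ22}, Mousawi and Zilles \cite{MousawiZ25} showed that $\eLlen$
is learnable in the limit from positive data over three or more letters. They
recently proved \cite{MousawiZ26} that, over two letters, $\eLlen^3$ is not
learnable while $\eLlen^2$ is. They also gave an iterative learner for $\eLlen^1$
over every alphabet with at least two letters.

These results leave no visible difference between three letters and any larger
alphabet. We ask \emph{how much a learner for these languages has to remember},
and find a second threshold between three and four letters. To measure memory, we
let the learner keep its last hypothesis for free, and count the additional bits
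it stores as a function of the length $n$ of the longest example so far.
Table~\ref{tab:main} gives the answer.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\eLlen^1$ & $\eLlen^2$ & $\eLlen^k$, $k\ge3$ & $\eLlen$\\
\midrule
$|\Sigma|=2$ & iterative \cite{MousawiZ26} & $\Theta(n)$
  & not learnable \cite{MousawiZ26} & not learnable \cite{MousawiZ26}\\
$|\Sigma|=3$ & iterative \cite{MousawiZ26} & iterative
  & $\Theta(n^{k-1})$ & superpolynomial\\
$|\Sigma|\ge4$ & iterative \cite{MousawiZ26} & iterative
  & iterative & iterative\\
\bottomrule
\end{tabular}
\caption{Optimal memory bounds for learning in the limit from positive data.
Entries without a citation are proved in this paper.}
\label{tab:main}
\end{table}

The reason for the threshold is the following. A language in $\eLlen$ is given by
the sequence $s$ of terminals of a pattern and by a monoid of vectors, which lists
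the admissible lengths of the gaps around these terminals. A vector is revealed by
the words in which the terminals can be located in only one way. Until $s$ itself
has appeared, however, the learner may take a longer word $z$ for the sequence of
terminals, and discard examples that contain $z$ as a subsequence. Over four
letters, every vector is revealed by some word that does not contain $z$, so
nothing is lost for good. Over three letters, this can fail for $\Omega(n^{k-1})$
vectors at once, and the learner needs one bit for each of them. Our results are:
\begin{itemize}
\item If $|\Sigma|=k=2$ or $|\Sigma|=3\le k$, every learner for $\eLlen^k$ needs
memory $\Omega(n^{k-1})$. This holds for non-computable learners too, and already
on the texts for one regular language (Section~\ref{sec:lower}).
\item The bound is attained by a computable learner. Over three letters, the
entire class $\eLlen$ is learnable within a given memory bound if and only if
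that bound exceeds every polynomial (Section~\ref{sec:upper}).
\item The class $\eLlen$ is iteratively learnable if $|\Sigma|\ge4$, and so is
$\eLlen^2$ if $|\Sigma|=3$. When the patterns over three letters are restricted by
their terminal words, there is exactly one obstacle to iterative learning, of
which the pair $ab$, $acb$ is the smallest instance (Section~\ref{sec:iterative}).
\item If $|\Sigma|\ge4$, an iterative learner can be confined to one canonical
pattern per language. Unlike the learner of Lange and Wiehagen, such a learner
cannot have polynomial update time unless $\mathrm{NP}=\mathrm{coNP}$
(Section~\ref{sec:canonical}).
\end{itemize}

It is well known that iterative learners are weaker than unrestricted ones in
general \cite{LangeZ96,CaseJLZ99}; see \cite{KleinbergMSV26} for recent related
work. Learners with an explicit long-term memory were studied in
\cite{FreivaldsKS95,KinberS95}, and memory bounded by the length of the longest
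example in \cite{JainLS12}. Our lower bounds use the locking and splicing argument
that is standard in this literature. We take the representation by monoids, and
the idea of maintaining their minimal generators, from \cite{MousawiZ26}. Words
whose terminals can be located in only one way are used in
\cite{HolteMZ22,MousawiZ25,MousawiZ26}.

\section{Preliminaries}

\subsection{Gap Vectors and Rigid Words}

Let $\N=\{0,1,2,\dots\}$ and let $\Sigma$ be a finite alphabet with
$|\Sigma|\ge2$. We write $u\preceq w$ if $u$ is a (not necessarily contiguous)
subsequence of $w$, and $u\prec w$ if in addition $u\ne w$.

A \emph{pattern} is a non-empty string over $\Sigma\cup\{x_1,x_2,\dots\}$. Its
language consists of the words obtained by replacing each occurrence of a variable
with a word in $\Sigma^*$, so that occurrences of the same variable receive words
of the same length. Deleting all variables leaves the \emph{terminal word}
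$s=c_1\cdots c_m$. The terminals divide the pattern into $m+1$ possibly empty
\emph{gaps}, numbered $0,\dots,m$; the non-empty gaps are the variable blocks. The
\emph{gap vector} of a variable counts its occurrences in each gap.

For $v=(v_0,\dots,v_m)\in\N^{m+1}$, the \emph{size} of $v$ is
$|v|=v_0+\dots+v_m$. The monoid generated by $P\subseteq\N^{m+1}$ is denoted by
$\langle P\rangle$. Its \emph{minimal generators} are its non-zero elements that
cannot be written as a sum of two non-zero elements, and $\mg(P)$ is the set of
these. We have $\mg(P)\subseteq P$ and $\langle\mg(P)\rangle=\langle P\rangle$.

Following \cite{MousawiZ26}, a \emph{split} of $w$ with respect to $s$ is a
factorization $w=w_0c_1w_1\cdots c_mw_m$. If its vector $(|w_0|,\dots,|w_m|)$
equals $v$, then $w$ is a \emph{filling} of $v$. Distinct splits of a word have
distinct vectors of the same size. Let $L_s(P)$ be the set of all fillings of
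vectors in $\langle P\rangle$. Every word of $L_s(P)$ has $s$ as a subsequence,
and $s$ is the unique shortest word of $L_s(P)$. For $J\subseteq\{0,\dots,m\}$,
let $\N^J$ be the set of vectors in $\N^{m+1}$ that vanish outside $J$.

\begin{observation}[\cite{MousawiZ26}]
A pattern with terminal word $s$ and set $P$ of gap vectors generates $L_s(P)$.
Thus $\eLlen$ consists of the languages $L_s(M)\ne\{\varepsilon\}$ with $M$ a
finitely generated monoid, and $\eLlen^k$ consists of those for which
$M\subseteq\N^J$ for some $J$ with $|J|\le k$.
\end{observation}

\begin{definition}
A \emph{frame} is a pair $(s,J)$ with $s\in\Sigma^*$ and
$J\subseteq\{0,\dots,|s|\}$. It is \emph{full} if $J=\{0,\dots,|s|\}$. A
\emph{$J$-split} is a split whose vector lies in $\N^J$. With respect to $s$, a
word is \emph{$J$-rigid} if it has exactly one $J$-split, and \emph{rigid} if it
has exactly one split.
\end{definition}

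If $M\subseteq\N^J$ is a monoid and $w$ is a $J$-rigid filling of $v\in\N^J$, then
\begin{equation}\label{eq:reveal}
 w\in L_s(M)\iff v\in M .
\end{equation}
For $0\le j\le m$ let $\Gamma_j=\Sigma\setminus\{c_j,c_{j+1}\}$, where the
undefined letters $c_0$ and $c_{m+1}$ are ignored. The next lemma collects the
facts on rigid words that we need; its second part is essentially from
\cite[Section~4]{MousawiZ26}.

\begin{lemma}\label{lem:rigid}
Let $w=w_0c_1w_1\cdots c_mw_m$ be a $J$-split.
\begin{enumerate}
\item The word $w$ is rigid if and only if $w_j\in\Gamma_j^*$ for all $j$.
\item If $|J|\le1$, then $w$ is $J$-rigid. If $J=\{i,j\}$ with $i<j$, the letter
$c_{i+1}$ does not occur in $w_i$, and $c_j$ does not occur in $w_j$, then $w$ is
$J$-rigid.
\end{enumerate}
In particular, every $v\in\N^J$ has a rigid filling if $|\Sigma|\ge3$, and a
$J$-rigid filling if $|J|\le2$.
\end{lemma}

\begin{proof}
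1. If $w_j$ contains $c_j$ or $c_{j+1}$, moving that terminal into $w_j$ gives a
second split. Conversely, suppose there is a second split. If it places some
terminal further to the left, let $c_{j+1}$ be the first such terminal. Its new
position lies in $w_j$, so $w_j\notin\Gamma_j^*$. Otherwise, let $c_j$ be the last
terminal placed further to the right. Its new position lies in $w_j$, with the
same conclusion.

2. If $|J|\le1$, a vector in $\N^J$ is determined by its size. If $J=\{i,j\}$, a
second $J$-split would have a shorter gap $i$ or a shorter gap $j$. It would thus
place $c_{i+1}$ in $w_i$ or $c_j$ in $w_j$.
\end{proof}

\subsection{Iterative Learning and Long-Term Memory}

A \emph{text} for a language $L$ is an infinite sequence $t_0,t_1,\dots$ whose set
of entries is $L$. For a non-empty finite sequence $\sigma$ of words, let
$\|\sigma\|$ be the length of its longest word.

\begin{definition}
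Fix a numbering of languages, whose indices are called hypotheses. In step $i$, a
\emph{learner} maps its previous hypothesis $h_{i-1}$, its previous \emph{memory}
$\mu_{i-1}\in\{0,1\}^*$ and the example $t_i$ to a pair $(h_i,\mu_i)$. Initially,
$h_{-1}$ is a special symbol and $\mu_{-1}$ is empty.
\begin{itemize}
\item The learner \emph{learns} $L$ if, on every text for $L$, all steps are
defined and the sequence $(h_i)$ is eventually constant with an index of $L$ as
its value. It learns a class if it learns every member.
\item For $f\colon\N\to[1,\infty)$, it \emph{uses memory $O(f)$ on $L$} if for
every text for $L$ there is a constant $C$ with
$|\mu_i|\le Cf(\|t_0,\dots,t_i\|)$ for all $i$.
\item It is \emph{iterative} if its memory is always empty.
\end{itemize}
A class is \emph{learnable with memory $O(f)$} if some learner learns it and uses
memory $O(f)$ on each member. Memory $O(n^d)$ refers to $f(n)=(n+1)^d$.
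\end{definition}

The constant $C$ may depend on the text, so that a bound describes the long-run
growth of the memory. All our positive results use computable learners and
numberings with uniformly decidable membership. The memory lower bounds and the
non-learnability results hold for arbitrary learners and numberings.

We use the locking sequences of Blum and Blum \cite{BlumB75} in a form that also
fixes the constant $C$.

\begin{lemma}\label{lem:lock}
Suppose $A$ learns $L$ and uses memory $O(f)$ on $L$. Then there are a non-empty
finite sequence $\sigma$ of words of $L$ and a constant $C$ with the following
properties.
\begin{enumerate}
\item For every finite sequence $\tau$ of words of $L$, the hypothesis after
$\sigma\tau$ equals the hypothesis after $\sigma$, and the memory after
$\sigma\tau$ has length at most $Cf(\|\sigma\tau\|)$.
\item Let $L_0$ be a language containing the words of $\sigma$, and let
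$\tau_1,\tau_2$ list finite sets $W_1,W_2\subseteq L$. If $L_0\cup W_1$ and
$L_0\cup W_2$ are distinct and $A$ learns both, then the memories after
$\sigma\tau_1$ and $\sigma\tau_2$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose no pair $(\sigma,C)$ has property~1. Take a text $t_0,t_1,\dots$ for $L$
and let $\sigma_0$ be empty. For $i\in\N$ put $\sigma_{i+1}=\sigma_it_i\tau_i$,
where $\tau_i$ witnesses that the pair $(\sigma_it_i,i)$ violates property~1. The
limit of these sequences is a text for $L$. On this text, $A$ changes its
hypothesis infinitely often or exceeds the memory bound for every constant, a
contradiction.

For property~2, let $t$ be a text for $L_0$. Then $\sigma\tau_1t$ and
$\sigma\tau_2t$ are texts for the two languages. By property~1, the hypotheses
after $\sigma\tau_1$ and $\sigma\tau_2$ agree. If the memories agreed as well, $A$
would converge to the same index on both texts.
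\end{proof}

\section{A Memory Lower Bound over Binary and Ternary Alphabets}
\label{sec:lower}

We treat two cases together:
\begin{equation}\label{eq:cases}
 \Sigma=\{a,b\}\text{ and }k=2,\qquad\text{or}\qquad
 \Sigma=\{a,b,c\}\text{ and }k\ge3 .
\end{equation}
Put $\gamma=b$ in the first case and $\gamma=c$ in the second. The language on
which the learner is forced to use its memory is
\[
 R=\Sigma^*\,a\gamma\,\Sigma^*\,(b\,\Sigma^*)^{k-2}.
\]
It belongs to $\eLlen^k$, being generated by
$x_1\,a\gamma\,x_2\,b\,x_3\cdots b\,x_k$. We construct many languages with the
shorter terminal word $s=ab^{k-2}$ that contain a given finite part of $R$ and
differ from each other only in finitely many words of $R$. Since $s$ has $k$ gaps,
all of them lie in $\eLlen^k$.

The monoids of these languages come from a general construction, which we will use
again later.

\begin{lemma}\label{lem:layer}
Let $K\subseteq\N^d$ be a monoid, let $n\ge1$, and let $G\subseteq\N^d\setminus K$
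be a set of vectors of size $n$. For every $E\subseteq G$, the set
\[
 M_E=K\cup\{v\in\N^d\setminus G\mid |v|\ge n\}\cup E
\]
is a finitely generated monoid, and $M_E\cap G=E$.
\end{lemma}

\begin{proof}
A sum of two non-zero elements of $M_E$ lies in $K$ if both summands do, and
otherwise has size greater than $n$. So $M_E$ is a monoid. Every vector of size at
least $2n+2$ is a sum of two vectors of size greater than $n$. Hence $M_E$ is
generated by its elements of size at most $2n+1$. The last assertion holds because
$K\cap G=\emptyset$.
\end{proof}

For integers $n\ge N\ge2$, we apply Lemma~\ref{lem:layer} to
\[
 K=\{v\in\N^k\mid Nv_1\ge|v|\},\qquad
 G=\{v\in\N^k\mid |v|=n,\ Nv_1<n,\ v_1\text{ odd}\}.
\]
Here $v=(v_0,\dots,v_{k-1})$, so $v_1$ is the length of the gap following the
terminal $a$. For $E\subseteq G$ let $L_E=L_s(M_E)$ and
$W_E=L_E\setminus L_\emptyset$. The next proof shifts a terminal, in the manner of
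\cite[Section~3]{MousawiZ26}.

\begin{lemma}\label{lem:family}
The following statements hold.
\begin{enumerate}
\item $L_\emptyset$ contains all words of $R$ of length at most $N$.
\item The languages $L_E$, $E\subseteq G$, are pairwise distinct.
\item Every word of $W_E$ has length $n+k-1$ and belongs to $R$.
\item $|G|\ge\bigl(\frac{n}{2N}-1\bigr)\bigl(\frac{n}{2k}\bigr)^{k-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Such a word has a split in which gap $1$ begins with $\gamma$. Its vector
satisfies $v_1\ge1$ and $|v|\le N$, so it lies in $K$.

2. In both cases of \eqref{eq:cases}, each $v\in G$ has a rigid filling by
Lemma~\ref{lem:rigid}. By \eqref{eq:reveal}, this word is in $L_E$ if and only if
$v\in E$.

3. A word $w\in W_E$ has a split with vector $v\in E$, so $|w|=n+k-1$. As $v_1$ is
odd, the content $w_1$ of gap $1$ is non-empty. Every vector of size $n$ whose
coordinate $1$ is even lies in $M_\emptyset$. Therefore $w$ has no split in which
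gap $1$ has even length. This excludes two possibilities.
\begin{itemize}
\item If $w_1$ began with $a$, we could use this letter as the terminal $a$, and
gap $1$ would have length $v_1-1$.
\item If $k\ge3$ and $w_1$ began with $b$, we could use this letter as the first
terminal $b$, and gap $1$ would be empty.
\end{itemize}
The only remaining letter is $\gamma$. Thus $w_1$ begins with $\gamma$, and
$w\in R$.

4. Choose an odd $v_1<n/N$ and arbitrary $v_2,\dots,v_{k-1}\le n/(2k)$. These
numbers sum to less than $n$, so exactly one value of $v_0$ completes them to a
vector in $G$.
\end{proof}

Counting memories now gives the lower bound.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:cases}. If a learner learns $\eLlen^k$ and uses memory $O(f)$ on
$R$, then $f(n)=\Omega(n^{k-1})$. In particular, $\eLlen^k$ is not iteratively
learnable.
\end{theorem}

\begin{proof}
Take $\sigma$ and $C$ from Lemma~\ref{lem:lock} for the language $R$. Let
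$N=\max\{2,\|\sigma\|\}$ and $n\ge N$. For each non-empty $E\subseteq G$, let
$\tau_E$ list $W_E$. By Lemma~\ref{lem:family}, the words of $\sigma$ lie in
$L_\emptyset$, the set $W_E$ is a non-empty finite subset of $R$, and
$\|\sigma\tau_E\|=n+k-1$. Moreover, the languages $L_E=L_\emptyset\cup W_E$ are
pairwise distinct members of $\eLlen^k$.

By Lemma~\ref{lem:lock}, the memories after the sequences $\sigma\tau_E$ are
$2^{|G|}-1$ distinct binary strings of length at most $Cf(n+k-1)$. Hence
$|G|\le Cf(n+k-1)+1$. Since $C$ and $N$ do not depend on $n$, the claim follows
from Lemma~\ref{lem:family}(4).
\end{proof}

On every text for $R$, the learner settles on a correct hypothesis after finitely
many steps. The theorem therefore concerns information that has to be collected
after the target has been identified, in case a shorter word turns up.

A learner with \emph{bounded example memory} \cite{LangeZ96} stores a fixed number
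of past examples besides its hypothesis. This takes $O(n)$ bits, so we obtain:

\begin{corollary}
If $|\Sigma|=3$, no learner with bounded example memory learns $\eLlen^3$.
\end{corollary}

\section{Learning with Optimal Memory}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is tight.

\begin{theorem}\label{thm:upper}
Let $f\colon\N\to[1,\infty)$.
\begin{enumerate}
\item Assume \eqref{eq:cases}. Then $\eLlen^k$ is learnable with memory $O(f)$ if
and only if $f(n)=\Omega(n^{k-1})$.
\item Let $|\Sigma|=3$. Then $\eLlen$ is learnable with memory $O(f)$ if and only
if $f(n)=\Omega(n^d)$ for every $d\in\N$.
\end{enumerate}
\end{theorem}

The learner will maintain a monoid for each frame that the first example permits.
Storing one bit for every vector of size at most $n$ would take $\Theta(n^k)$
bits. The following lemma saves a factor of $n$.

Let $u,u'\in\N^k$ be linearly independent. Call a set of vectors
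\emph{$(u,u')$-sparse} if no difference of two distinct elements lies in
$\langle u,u'\rangle$. If a monoid $M$ contains $u$ and $u'$, then $\mg(M)$ is
$(u,u')$-sparse, by the definition of minimal generators.

\begin{lemma}\label{lem:sparse}
Fix $k\ge2$ and linearly independent $u,u'\in\N^k$. The box $Q=\{0,\dots,n\}^k$
has $2^{O((n+1)^{k-1})}$ subsets that are $(u,u')$-sparse.
\end{lemma}

\begin{proof}
Consider a coset of $\Z u+\Z u'$ in $\Z^k$ that contains a point $p\in Q$. It
contains the $(n+1)^2$ distinct points $p+iu+ju'$ with $0\le i,j\le n$. All of
them lie in $\{0,\dots,\kappa n\}^k$, where $\kappa=1+|u|+|u'|$. So at most
$\kappa^k(n+1)^{k-2}$ cosets meet $Q$.

If $p+iu+ju'\in Q$ with $i,j\in\Z$, then all entries of $iu+ju'$ have absolute
value at most $n$. By linear independence, $|i|,|j|\le\kappa'n$ for a constant
$\kappa'$ depending only on $u$ and $u'$. Within the coset, a sparse subset of $Q$
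corresponds to a set of such pairs $(i,j)$ that are pairwise incomparable in the
componentwise order. When these pairs are listed by increasing $i$, the values $j$
decrease. The set of pairs is therefore determined by its two projections, which
leaves at most $2^{2(2\kappa'n+1)}$ possibilities. Multiplying over all cosets
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both ``only if'' directions follow from Theorem~\ref{thm:lower}. For the converse
in statement~1, we describe a learner with memory $O(n^{k-1})$.

\emph{The learner.} It stores $t_0$, the earliest example $\hat s$ of minimum
length, the longest common prefix $\omega$ and longest common suffix $\omega'$ of
all examples, and the length $n$ of the longest example. For each of the finitely
many frames $(s,J)$ with $s\preceq t_0$ and $|J|\le k$, it stores a set $P_{s,J}$,
initially empty, and whether the frame has been \emph{refuted}. An example without
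a $J$-split with respect to $s$ refutes the frame. An example with exactly one
$J$-split, say with vector $v$, changes $P_{s,J}$ to $\mg(P_{s,J}\cup\{v\})$.

The hypothesis is the pair $(\hat s,P_{\hat s,J})$, which denotes
$L_{\hat s}(P_{\hat s,J})$. If $|\Sigma|=3$, then $J$ is the first set, in a fixed
order, for which $(\hat s,J)$ is stored and not refuted. If $|\Sigma|=2$, then
$J=\{|\omega|,\,|\hat s|-|\omega'|\}$. If this does not specify a stored frame,
the learner conjectures $\Sigma^*$.

\emph{Correctness.} Let the target be $L_s(M)$, and let $J_0$, with $|J_0|\le k$,
be the set of coordinates at which some vector of $M$ is non-zero. We have
$s\preceq t_0$, and eventually $\hat s=s$. We claim that $J$ stabilizes on a
superset of $J_0$.

If $|\Sigma|=3$, a frame $(s,J)$ with $J\supseteq J_0$ is never refuted. Any other
stored frame $(s,J)$ is refuted by a rigid filling of a vector in
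$M\setminus\N^J$. If $|\Sigma|=2$ and $J_0\ne\emptyset$, then gap $\min J_0$ can
begin with either letter, and gap $\max J_0$ can end with either letter. So
eventually $|\omega|=\min J_0$ and $|\omega'|=|s|-\max J_0$, which gives $J=J_0$.
If $|\Sigma|=2$ and $J_0=\emptyset$, then $J=\{0,|s|\}$ throughout. This proves
the claim.

For the final $J$, all vectors added to $P_{s,J}$ lie in $M$, by
\eqref{eq:reveal}. Each of the finitely many vectors of $\mg(M)$ is added at some
step, by Lemma~\ref{lem:rigid}. From then on $P_{s,J}=\mg(M)$.

\emph{Memory.} The number of frames and the lengths of the four stored words are
bounded in terms of $t_0$, and $n$ is stored in binary. Consider one set
$P=P_{s,J}$. Its vectors have size at most $n$, and we regard them as elements of
$\N^k$. The learner stores the first non-zero vector $u$ added to $P$, and the
first added vector $u'$ that is linearly independent of $u$.

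As long as there is no such $u'$, the elements of $P$ lie on the ray through $u$
and are determined by their sizes, so $n$ bits describe $P$. Afterwards $P$ is
$(u,u')$-sparse, and the learner stores its position in the lexicographic list of
all $(u,u')$-sparse subsets of $\{0,\dots,n\}^k$. This list is computable from
$u,u',n$. By Lemma~\ref{lem:sparse}, the position takes $O((n+1)^{k-1})$ bits,
with a constant that is fixed once the text is fixed. This proves statement~1.

For statement~2, run the same learner with $k=|t_0|+2$. The target has fewer than
$k$ gaps, so it is learned. On each text the memory is bounded by a polynomial in
$n$, and hence is $O(f)$.
\end{proof}

\section{Iterative Learning over Alphabets with at Least Three Letters}
\label{sec:iterative}

In this section $|\Sigma|\ge3$. We design one iterative learner and apply it in
three situations. For a set $\Phi$ of frames, let $\mathcal L(\Phi)$ be the class
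of all $L_s(M)\in\eLlen$ such that $M\subseteq\N^J$ for some $(s,J)\in\Phi$.

\begin{definition}
A set $\Phi$ of frames is \emph{separable} if the following holds whenever
$(s,J),(z,I)\in\Phi$ and $s\prec z$: every $v\in\N^J$ has a $J$-rigid filling $w$,
with respect to $s$, such that $z\not\preceq w$.
\end{definition}

\paragraph{Notation.} Fix a decidable set $\Phi$ of frames. A word $s$ is the
\emph{root} of a set $D$ of words if $s\in D$, $s\preceq w$ for all $w\in D$, and
$(s,J)\in\Phi$ for some $J$. A set has at most one root. There are two kinds of
\emph{states}.
\begin{itemize}
\item A \emph{waiting state} is a non-empty finite set $D$ of words without a
root. Its \emph{base} is $D$.
\item A \emph{working state} consists of a word $s$, a family $\mathcal J$ of sets
$J$ with $(s,J)\in\Phi$, and a finite set $P_J\subseteq\N^J$ for each
$J\in\mathcal J$. Its \emph{base} is $\{s\}$.
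\end{itemize}
The states serve as hypotheses. A working state with $\mathcal J\ne\emptyset$
denotes $L_s(P_J)$, where $J$ is the first member of $\mathcal J$ in a fixed
order. All other states denote $\Sigma^*$.

A working state \emph{absorbs} a word $w$ as follows. Every $J\in\mathcal J$ for
which $w$ has no $J$-split is deleted. For every $J\in\mathcal J$ for which $w$
has exactly one $J$-split, say with vector $v$, the set $P_J$ is replaced by
$\mg(P_J\cup\{v\})$.

For a non-empty finite set $D$ without a root, let $\start(D)$ be the waiting
state $D$. If $D$ has the root $s$, take the working state with word $s$,
$\mathcal J=\{J\mid(s,J)\in\Phi\}$ and all $P_J$ empty, and let it absorb all
words of $D$. The result is $\start(D)$.

\paragraph{The learner $A_\Phi$.} Its first hypothesis is $\start(\{t_0\})$. On a
later example $w$ it proceeds as follows.
\begin{enumerate}
\item From a waiting state $D$, it moves to $\start(D\cup\{w\})$.
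\item In a working state with word $s\preceq w$, it absorbs $w$.
\item From a working state with word $s\not\preceq w$, it moves to
$\start(\{s,w\})$.
\end{enumerate}
This learner is computable and iterative. Note that rule~3 discards everything the
old state knew except $s$. If a step on the example $w$ changes the base from $B$
to $B'$, then each of the three rules ensures that
\begin{equation}\label{eq:base}
 B'\subseteq B\cup\{w\},\quad\text{and every word of }B\cup\{w\}
 \text{ has a subsequence in }B'.
\end{equation}

\begin{example}
Let $\Sigma=\{a,b,c,d\}$, let $\Phi$ consist of all full frames, and let the
target be $L_{ab}(\{(0,1,0),(1,1,0)\})$. After the examples $acb$ and $cacb$, the
learner is in a working state with word $acb$. On the example $ab$ it moves to
$\start(\{acb,ab\})$, which has the word $ab$ and the single vector $(0,1,0)$. The
word $cacb$, which would have revealed $(1,1,0)$, is lost. But $cadb$ reveals the
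same vector, and it cannot have been lost in this way, since
$acb\not\preceq cadb$. Over $\{a,b,c\}$, the only rigid fillings of $(1,1,0)$ are
$bacb$ and $cacb$, and both can be lost.
\end{example}

\begin{lemma}\label{lem:learner}
If $\Phi$ is decidable and separable, then $A_\Phi$ learns $\mathcal L(\Phi)$.
\end{lemma}

\begin{proof}
Let $t_0,t_1,\dots$ be a text for $L=L_s(M)\in\mathcal L(\Phi)$. By
\eqref{eq:base} and induction, the base always consists of examples seen so far,
and every example seen so far has a subsequence in the base.

Let $r$ be least with $t_r=s$. The word $z$ of any working state reached before
step $r$ lies in $L\setminus\{s\}$, so $s\prec z$ and $z\not\preceq t_r$. Hence
step $r$ produces $\start(D)$ for a set $D$ with $s\in D\subseteq L$. This set has
the root $s$, and all later steps use rule~2. Call a word \emph{retained} if it
lies in $D$ or occurs after step $r$. Every retained word is absorbed with respect
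to $s$, and all but finitely many words of $L$ are retained.

\smallskip
\emph{Claim: If $(s,J)\in\Phi$ and $M\subseteq\N^J$, then every $v\in M$ has a
retained $J$-rigid filling.} If no step before $r$ ends in a working state, then
$D=\{t_0,\dots,t_r\}$. All words of $L$ are then retained, and
Lemma~\ref{lem:rigid} applies. Otherwise, let $r'<r$ be the last such step and let
$z$ be the word of its state. Then $D=\{z,t_{r'+1},\dots,t_r\}$, and each of
$t_0,\dots,t_{r'}$ has $z$ as a subsequence. So every $w\in L$ with
$z\not\preceq w$ is retained. Since $z$ is the word of a frame in $\Phi$ and
$s\prec z$, separability provides a $J$-rigid filling of $v$ of this kind. This
proves the claim.

\smallskip
Now consider any $J$ with $(s,J)\in\Phi$.

\emph{Case 1: $M\not\subseteq\N^J$.} Take $v\in M\setminus\N^J$. Rigid fillings of
$v,2v,3v,\dots$ are infinitely many words of $L$ without a $J$-split. One of them
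is retained, so $J$ is eventually deleted.

\emph{Case 2: $M\subseteq\N^J$.} Then $J$ is never deleted. All vectors added to
$P_J$ lie in $M$ by \eqref{eq:reveal}, and each vector of the finite set $\mg(M)$
is added by the claim. So $P_J=\mg(M)$ from some step onward.

Case~2 applies to at least one $J$. The states therefore converge to a state that
denotes $L$.
\end{proof}

To verify separability, we show that a choice between two letters in each gap is
enough to avoid any given subsequence.

\begin{lemma}\label{lem:avoid}
Let $s=c_1\cdots c_m$ and $z\not\preceq s$. Let
$\Delta_0,\dots,\Delta_m\subseteq\Sigma$ have at least two letters each. Then there
are $\alpha_j\in\Delta_j$ such that, for all $v\in\N^{m+1}$,
\[
 z\not\preceq\alpha_0^{v_0}\,c_1\,\alpha_1^{v_1}\cdots c_m\,\alpha_m^{v_m}.
\]
\end{lemma}

\begin{proof}
Let $\ell(u)$ be the length of the longest prefix of $z$ that is a subsequence of
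$u$, and let $z[i]$ be the $i$th letter of $z$. If $\ell(u)<|z|$, then
$\ell(u\alpha)=\ell(u)+1$ for $\alpha=z[\ell(u)+1]$, and $\ell(u\alpha)=\ell(u)$
for every other letter $\alpha$.

Put $\ell_j=\ell(c_1\cdots c_j)$ for $0\le j\le m$. Since $z\not\preceq s$, we have
$\ell_j<|z|$. Choose $\alpha_j\in\Delta_j$ different from $z[\ell_j+1]$. Appending
copies of $\alpha_j$ to a word of value $\ell_j$ does not change the value, and
appending $c_{j+1}$ then gives the value $\ell_{j+1}$. By induction, the displayed
word has the value $\ell_m<|z|$.
\end{proof}

\begin{theorem}\label{thm:iterative}
If $|\Sigma|\ge4$, then $\eLlen$ is iteratively learnable. If $|\Sigma|=3$, then
$\eLlen^2$ is iteratively learnable.
\end{theorem}

\begin{proof}
If $|\Sigma|\ge4$, let $\Phi$ be the set of all full frames. Every $\Gamma_j$ has
at least two letters. By Lemma~\ref{lem:avoid} with $\Delta_j=\Gamma_j$ and by
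Lemma~\ref{lem:rigid}(1), $\Phi$ is separable.

If $|\Sigma|=3$, let $\Phi$ be the set of frames $(s,J)$ with $|J|\le2$. For
$J=\{i,j\}$ with $i<j$, take $\Delta_i=\Sigma\setminus\{c_{i+1}\}$ and
$\Delta_j=\Sigma\setminus\{c_j\}$. For all other gaps, and for all gaps when
$|J|\le1$, take $\Sigma$. By Lemmas~\ref{lem:avoid} and~\ref{lem:rigid}(2), $\Phi$
is separable.

In both cases Lemma~\ref{lem:learner} gives the result.
\end{proof}

Over three letters, one may also restrict the terminal words instead of the number
of blocks. For $S\subseteq\Sigma^*$, let $\eLlen[S]$ be the class of languages of
patterns with terminal word in $S$. Call $z$ a \emph{forced extension} of $s$ if
$z\ne s$ and $z$ results from $s$ by inserting, between some pairs of distinct
adjacent letters, a power of the third letter. For instance, $acb$ and $accbca$
are forced extensions of $ab$ and $aba$, respectively. Equivalently, $z\ne s$ has
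a split $z_0c_1z_1\cdots c_mz_m$ in which every non-empty $z_j$ satisfies
$|\Gamma_j|=1$ and $z_j\in\Gamma_j^*$.

\begin{theorem}\label{thm:ternary}
Let $|\Sigma|=3$ and let $S\subseteq\Sigma^*$ be decidable. Then $\eLlen[S]$ is
iteratively learnable if and only if no word of $S$ is a forced extension of
another word of $S$.
\end{theorem}

\begin{proof}
Suppose $S$ contains no such pair. By Lemma~\ref{lem:learner}, it suffices to show
that the set of full frames with words in $S$ is separable. Otherwise there are
$s\prec z$ in $S$ and a vector $v$ all of whose rigid fillings with respect to $s$
contain $z$ as a subsequence. Fix a split $z=z_0c_1z_1\cdots c_mz_m$.

Let $w=w_0c_1w_1\cdots c_mw_m$ be any rigid filling of $v$. An embedding of $z$ in
$w$ maps the displayed terminals of $z$ to the terminals of a split of $w$, and
there is only one such split. Hence $z_j\preceq w_j$ for all $j$. By
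Lemma~\ref{lem:rigid}, $w_j$ can be any word of length $v_j$ over $\Gamma_j$. It
follows that $z_j\in\Gamma_j^*$. If $|\Gamma_j|\ge2$, then $z_j$ is a subsequence
of powers of two different letters, so $z_j=\varepsilon$. Thus $z$ is a forced
extension of $s$, a contradiction.

Conversely, let $z\in S$ be a forced extension of $s\in S$, and let $e$ be the
vector of the corresponding split of $z$. Then $e\ne0$ and $e_0=0$. Let $v^{(i)}$
result from $e$ by setting coordinate $0$ to $i$. The language $L=\Sigma^*z$
belongs to $\eLlen[S]$. Each word $uz\in L$ is a filling of $v^{(|u|)}$. By
Lemma~\ref{lem:rigid}, each rigid filling of $v^{(i)}$ ends with $z$, and so lies
in $L$.

Assume that an iterative learner learns $\eLlen[S]$. Take $\sigma$ from
Lemma~\ref{lem:lock} for $L$, and let $N>\|\sigma\|$. The monoid
$K=\langle v^{(0)},\dots,v^{(N-1)}\rangle$ does not contain $v^{(N)}$, because a
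sum of $r$ of its generators agrees with $re$ outside coordinate $0$. Apply
Lemma~\ref{lem:layer} to $K$ and $G=\{v^{(N)}\}$. The language $L_s(M_\emptyset)$
contains the words of $\sigma$. Since $M_\emptyset$ contains every other vector of
size $|v^{(N)}|$, the set $W=L_s(M_G)\setminus L_s(M_\emptyset)$ consists exactly
of the rigid fillings of $v^{(N)}$. So $W$ is a non-empty finite subset of $L$.
Lemma~\ref{lem:lock}(2), with $L_0=L_s(M_\emptyset)$, $W_1=\emptyset$ and $W_2=W$,
yields two distinct memories. This is impossible for an iterative learner.
\end{proof}

\section{Iterative Learning with Canonical Hypotheses}\label{sec:canonical}

The learner $A_\Phi$ has many hypotheses for the same language, and the one-block
learner of \cite{MousawiZ26} has two for certain languages. We show that such
redundancy is unnecessary when $|\Sigma|\ge4$.

By Lemma~\ref{lem:rigid} and \eqref{eq:reveal}, the language $L_s(M)$ determines
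both $s$ and $M$. Its \emph{canonical pattern} has the terminal word $s$ and one
variable for each vector of $\mg(M)$, with that vector as its gap vector. The
variables are numbered in the lexicographic order of their vectors and sorted
within each gap. An iterative learner that outputs only canonical patterns knows
nothing about the past except the language it currently conjectures.

\begin{theorem}\label{thm:canonical}
If $|\Sigma|\ge4$, then $\eLlen$ is learned by an iterative learner all of whose
hypotheses are canonical patterns.
\end{theorem}

The proof encodes waiting states by the languages $\{a^N\}$. These are possible
targets themselves, so the learner cannot tell whether its hypothesis $a^N$ is a
code or was simply the first example. The construction has to work under either
reading.

\begin{proof}
Let $\Phi$ be the set of all full frames. In a run of $A_\Phi$, the single member
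of $\mathcal J$ is never deleted. We therefore regard working states as pairs
$(s,P)$ with $P=\mg(P)$. Fix $a\in\Sigma$. Call a state \emph{marked} if some
letter other than $a$ occurs in every word of its base. Let $D_1,D_2,\dots$ be an
effective list, without repetitions, of the infinitely many marked waiting states.
The new learner has three types of states:
\begin{enumerate}
\item[(i)] the marked working states $(s,P)$, i.e., those with $s\notin a^*$,
which stand for $L_s(P)$;
\item[(ii)] the states $D_N$, which stand for $\{a^N\}$;
\item[(iii)] the pairs $(a^j,P)$ with $j\ge0$ and finite $P=\mg(P)\ne\emptyset$,
which stand for $L_{a^j}(P)$.
\end{enumerate}
This is an effective bijection between states and canonical patterns, so it
suffices to describe the learner on states.

\emph{The learner.} For $w\notin a^*$, let $|w|_a$ be the number of occurrences of
$a$ in $w$. Let $\nu(w)\ne0$ be the vector of the unique split of $w$ with respect
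to $a^{|w|_a}$, and put $\rho(w)=(a^{|w|_a},\{\nu(w)\})$. The first state is
$(t_0,\emptyset)$ if $t_0\notin a^*$, and $D_{\max\{N,1\}}$ if $t_0=a^N$. Later
examples in $a^*$ are ignored. On an example $w\notin a^*$, the learner acts as
follows.
\begin{itemize}
\item In a state of type (i) or (ii), it performs the update of $A_\Phi$ if the
result is marked, and moves to $\rho(w)$ otherwise.
\item In a state $(a^j,P)$ of type (iii), it moves to $\rho(w)$ if $|w|_a<j$,
moves to $(a^j,\mg(P\cup\{\nu(w)\}))$ if $|w|_a=j$, and stays if $|w|_a>j$.
\end{itemize}
Let the target be $L=L_s(M)$.

\emph{Case 1: $s\notin a^*$.} Some letter other than $a$ occurs in all words of
$L$. So no example is ignored, and all states in the run of $A_\Phi$ are marked.
The new learner follows this run and converges to $(s,\mg(M))$.

\emph{Case 2: $L=\{a^N\}$ with $N\ge1$.} The learner stays in $D_N$, which stands
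for $L$.

\emph{Case 3: $s=a^j$ and $M\ne\{0\}$.} For $v\in M\setminus\{0\}$ and a letter
$\beta\ne a$, let $w(v,\beta)\in L\setminus a^*$ be the filling of $v$ whose gaps
contain only $\beta$. As long as the states have type (i) or (ii), every example
outside $a^*$ seen so far has a subsequence in the base. Indeed, this holds after
step $0$, vacuously if $t_0\in a^*$, and it is preserved by \eqref{eq:base}. Since
the states are marked, all these examples share a letter other than $a$. The words
$w(v,\beta)$ and $w(v,\beta')$ with $\beta\ne\beta'$ share no such letter. Hence
the learner enters type (iii) at some step $r\ge1$, and it never leaves that type.

Let $\alpha\ne a$ be a letter shared by all examples outside $a^*$ before step
$r$, and choose $\beta\notin\{a,\alpha\}$. No word $w(v,\beta)$ occurs before step
$r$, so each occurs at step $r$ or later. Every word of $L$ has at least $j$
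occurrences of $a$, and $w(v,\beta)$ has exactly $j$. The word of the state thus
becomes $a^j$ at the first step $i\ge r$ with $t_i\notin a^*$ and $|t_i|_a=j$, and
it never changes again. From this step on, the learner collects exactly the vectors
$\nu(w)$ of the examples $w\notin a^*$ with $|w|_a=j$. These lie in $M$ by
\eqref{eq:reveal}, and they include $\nu(w(v,\beta))=v$ for every $v\in\mg(M)$. So
the learner converges to $(a^j,\mg(M))$.
\end{proof}

The learner of Lange and Wiehagen \cite{LangeW91} updates its pattern in
polynomial time, although membership for Angluin's patterns is NP-complete
\cite{Angluin80}. Theorem~\ref{thm:canonical} is unlikely to have such a
strengthening.

\begin{theorem}\label{thm:time}
Let $|\Sigma|\ge4$. If a learner as in Theorem~\ref{thm:canonical} computes its
updates in time polynomial in the lengths of the previous pattern and the current
example, then $\mathrm{NP}=\mathrm{coNP}$.
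\end{theorem}

\begin{proof}
It is NP-complete to decide whether a given family of three-element subsets of
$\{0,\dots,m\}$, $m\ge2$, contains a partition of $\{0,\dots,m\}$ \cite{GareyJ79}.
Let $P$ be the set of characteristic vectors of the family and let
$v=(1,\dots,1)$. A partition exists if and only if $v\in\langle P\rangle$. All
vectors of $P$ have size $3$, so $P=\mg(P)$. With $s=a^m$, the canonical pattern
$p$ of $L=L_s(P)$ can therefore be computed in polynomial time.

We claim that $v\notin\langle P\rangle$ if and only if some filling of $v$ makes
the learner abandon the hypothesis $p$. Take $\sigma$ from Lemma~\ref{lem:lock}
for $L$. As $\sigma$ extends to a text for $L$, the hypothesis after $\sigma$ is
$p$. If $v\in\langle P\rangle$, all fillings of $v$ lie in $L$, so none of them
changes $p$.

Suppose now that $v\notin\langle P\rangle$ and that no filling of $v$ changes $p$.
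Apply Lemma~\ref{lem:layer} to $K=\langle P\rangle$ and $G=\{v\}$. The languages
$L_s(M_\emptyset)$ and $L_s(M_G)$ are distinct and contain $L$. Let $t$ be a text
for the first, and let $\tau$ list the fillings of $v$. Then $\sigma t$ and
$\sigma\tau t$ are texts for these two languages, and the learner has the same
limit on both. This contradiction proves the claim.

Fillings of $v$ have length $2m+1$, so they are polynomial-time verifiable
certificates that no partition exists. Thus a coNP-complete problem lies in NP.
\end{proof}

\section{Conclusions}

Together with the results of \cite{MousawiZ26}, Theorems~\ref{thm:lower},
\ref{thm:upper} and~\ref{thm:iterative} determine the memory needed to learn
$\eLlen^k$ for all $k\ge1$ and all finite alphabets with at least two letters. In
particular, $\eLlen^k$ is iteratively learnable if and only if $k<|\Sigma|$ or
$|\Sigma|\ge4$. The entire class $\eLlen$ behaves in three different ways:
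\begin{itemize}
\item Over two letters, it is not learnable in the limit from positive data
\cite{MousawiZ26}.
\item Over three letters, it is learnable \cite{MousawiZ25}, but not within any
polynomial memory bound (Theorem~\ref{thm:upper}). The two terminal words $ab$ and
$acb$ already rule out iterative learning (Theorem~\ref{thm:ternary}).
\item Over four or more letters, it is learnable by a learner that remembers only
the language it currently conjectures (Theorem~\ref{thm:canonical}).
\end{itemize}

Theorem~\ref{thm:ternary} describes the sets of terminal words that permit
iterative learning over three letters. Over two letters, a vector need not have
any rigid filling, and we do not know the corresponding description.

\end{document}
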